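\documentclass[12pt,amsmath,amssymb]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{tw}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Stability Thresholds in Symmetric Constant--Sum Games \\
for Players with Social and Material Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a large population whose members imitate strategies according to their payoffs and their popularity, and play a symmetric two--person constant--sum game with $K$ strategies and positive payoffs. For a sensitivity $s>1$ we prove that all such games have a unique mixed equilibrium if and only if
$$K\le 1+\Big(\frac{\sqrt s+1}{\sqrt s-1}\Big)^{s-1}.$$
This is the first of a sequence of explicit thresholds $N_k(s)$, with $\ln N_k(s)\sim 2\sqrt{ks}$ as $s\to\infty$. An equilibrium with $k$ unstable directions requires $K>N_k(s)$, and for each $k$ this is exact when $s$ is large. Below the second threshold a stable equilibrium always exists. Above it, for large $s$, some games have none. Up to the first threshold all interior trajectories converge if the attractiveness of a strategy is linear in its payoff, whereas other personality profiles with the same sensitivity can oscillate.
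\end{abstract}

\maketitle

\section{Introduction}

Constant--sum games are among the best understood games of evolutionary game theory, cf. \cite{HofSig}. Under the logit rule, and more generally under best replies with an additive, strictly concave perturbation, they have a unique and globally stable equilibrium. This holds for any number of strategies and any level of noise, cf. \cite{HofSan,HofHop}.

P{\l}atkowski and Zakrzewski \cite{PZ}, following \cite{Pla}, studied players who are attracted both by the payoff of a strategy and by its popularity. In a mixed equilibrium of their model the frequency of a strategy is proportional to the $s$-th power of its payoff, where $s$ is the sensitivity of the Matching Law \cite{Her}. These states are also the symmetric quantal response equilibria for the power form of the Luce rule, cf. \cite{Luce,GHP}. The rule is not invariant under adding a constant to the payoffs, so the results of \cite{HofSan,HofHop} do not apply to it. Nevertheless the standard Rock--Paper--Scissors game \cite{PZ2} and Matching Pennies \cite{PZ} have a locally stable equilibrium at every sensitivity.

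We ask whether these examples are typical. \emph{When does pure competition force a population with social and material preferences to have a single stable equilibrium?} For symmetric two--person constant--sum games with positive payoffs we give the exact answer. It depends on the number $K$ of strategies and is not monotone in $s$. For each $K\ge3$, games with several equilibria exist precisely in a window $1<s<s_K$, where $s_K=\frac14\ln^2(K-1)+O(1)$. Inside the window we bound the number of unstable directions of an equilibrium, and show that each bound is attained for large $s$.

The case $s\le1$ belongs to nonlinear Perron--Frobenius theory, cf. \cite{LN}. For $s>1$ we use a function on the simplex which measures both the trace of the linearized dynamics and the curvature of the R\'enyi entropy. The spectral step adapts an argument for tournament matrices, cf. \cite{BG}. The maximization parallels that of Reeb and Wolf \cite{RW} for the variance of the surprisal. Our Lyapunov function is a multiplicative analogue of those in \cite{HofSan,HofHop}.

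Section II recalls the model. In section III we find the threshold for uniqueness, and in section IV the higher thresholds. Section V treats the global dynamics. In section VI we show that the window does not close for asymmetric or three--person games, and in section VII we conclude. Two technical proofs are in the Appendix.

\section{Model}

Let $A=(a_{ij})$ be a $K\times K$ payoff matrix with positive entries, $K\ge2$. Let $p$ be the vector of frequencies of the strategies, and $\nu=Ap$ the vector of mean payoffs. Unless stated otherwise, $p$ lies in the open simplex $\Delta$. A personality profile is a pair $(\alpha,\beta)$ with $0<\alpha\le1$ and $0\le\beta<1$. The attractiveness of strategy $i$ and the sensitivity are
$$
u_i=p_i^{1-\alpha}\nu_i^{1-\beta},\qquad s=\frac{1-\beta}{\alpha}.
$$
With $u=\sum_j u_j$ and $R_i=\nu_i^s/p_i$, the dynamics of \cite{PZ} reads
\begin{equation}\label{dyn}
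\dot p_i=u_i-up_i=p_i(R_i^\alpha-u),\qquad i=1,\dots,K.
\end{equation}
A \textbf{mixed equilibrium} (ME) is a rest point in $\Delta$, i.e. a state in which all $R_i$ have a common value $R$. To an ME we attach the stochastic matrix
$$
P_{ij}=a_{ij}p_j/\nu_i .
$$
Its eigenvalues are denoted $1,\lambda_1,\dots,\lambda_{K-1}$. By the number of \emph{unstable directions} of an ME we mean the number of eigenvalues of the linearization of (\ref{dyn}) with positive real part, counted with multiplicity. We write $\one=(1,\dots,1)$.

\begin{lem}\label{basic}
For every positive matrix $A$:

I. For small $\delta>0$ the field (\ref{dyn}) points strictly into $\Delta_\delta=\{p:\min_ip_i\ge\delta\}$ on its boundary, and every trajectory in $\Delta$ enters $\Delta_\delta$. In particular an ME exists.

II. The linearization at an ME has the eigenvalues $\alpha R^\alpha(s\lambda_i-1)$, $i=1,\dots,K-1$.

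III. If $s\le1$, the ME is unique and globally asymptotically stable in $\Delta$.
\end{lem}

\begin{proof}
I. The sum $u$ is bounded and $\nu_i$ is bounded away from zero. Hence $R_i^\alpha-u\ge1$ whenever $p_i\le\delta$, if $\delta$ is small. Existence follows from Brouwer's theorem.

II. We use the coordinates $\ln p$ modulo multiples of $\one$, in which the term $u$ disappears. A variation $\eta$ of $\ln p$ changes $\ln R_i$ by $s(P\eta)_i-\eta_i$ to first order.

III. Let $p^*$ be an ME and $p\ne p^*$. Let $M>1$ and $\mu<1$ be the largest and the smallest of the ratios $p_i/p_i^*$. Positivity of $A$ gives $\mu<\nu_i/\nu_i^*<M$ for all $i$. At an index where $M$ is attained, $R_i<M^{s-1}R\le R$. At an index where $\mu$ is attained, $R_i>\mu^{s-1}R\ge R$. So $\ln(M/\mu)$ is a strict Lyapunov function.
\end{proof}

Multiplying $A$ by a positive number only changes the unit of time. Until section VI, a \textbf{game} will therefore mean a matrix with
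\begin{equation}\label{cs}
a_{ij}>0,\qquad a_{ij}+a_{ji}=2 \qquad\mbox{for all } i,j.
\end{equation}
Then $v\cdot Av=(\one\cdot v)^2$ for every vector $v$.

Our examples are \emph{block games}. The strategies are divided into blocks of sizes $m_0,\dots,m_k$, and $a_{ij}=\bar a_{IJ}$ for $i$ in block $I$ and $j$ in block $J$, where $\bar A$ satisfies (\ref{cs}). The states which are uniform on each block form an invariant simplex, which contains all ME. Such a state, with block masses $x_I$, is an ME iff
\begin{equation}\label{block}
x_I\ \mbox{ is proportional to }\ m_I(\bar Ax)_I^s .
\end{equation}
The matrix $P$ maps into the vectors that are constant on blocks, and acts on them as $\bar P_{IJ}=\bar a_{IJ}x_J/(\bar Ax)_I$. Its spectrum is thus that of $\bar P$, completed by zeros.

\section{Equilibria for Symmetric Constant--Sum Games}

\subsection{General results}

For $s>1$ and $k=1,2,\dots$ we define
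\begin{equation}\label{Nk}
N_k(s)=1+e^{L_k(s)},\qquad
L_k(s)=2s\arsinh\sqrt{\frac{ks+1}{s^2-1}}-2\arsinh\sqrt{\frac{s+k}{k(s^2-1)}} .
\end{equation}
For fixed $k$ we have $L_k(s)=2\sqrt{ks}+O(s^{-1/2})$ as $s\to\infty$. For $k=1$ the two square roots coincide, and
$$
N_1(s)=1+\left(\frac{\sqrt s+1}{\sqrt s-1}\right)^{s-1}.
$$

\begin{tw}\label{main}
Let the personality profile have sensitivity $s>1$.

I. If $K\le N_1(s)$, then every game (\ref{cs}) with $K$ strategies has exactly one ME, and this ME is locally asymptotically stable.

II. If $K>N_1(s)$, then some game (\ref{cs}) with $K$ strategies has at least three ME, two of which are locally asymptotically stable. The game can be chosen with a strictly dominant strategy.
\end{tw}

With $\sigma=\sqrt s$ we have $L_1=2(\sigma^2-1)\artanh(1/\sigma)$, whose derivative in $\sigma$ is $4\sigma\artanh(1/\sigma)-2>0$. So $N_1$ increases from $2$ to $\infty$ on $(1,\infty)$. Together with Lemma \ref{basic}.III this gives

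\begin{cor}
For $K\ge3$ let $s_K$ solve $N_1(s_K)=K$. A game (\ref{cs}) with $K$ strategies and more than one ME exists iff $1<s<s_K$. Moreover $s_K=\frac14\ln^2(K-1)+O(1)$.
\end{cor}

For instance $s_3\approx1.24$. For $s=2,3,4,9$ the least number of strategies which allows several ME is $7,15,29,258$, respectively.

The proof rests on four lemmas, in which $s>1$ and $r=1/s$. We put
$$
Z(p)=\sum_ip_i^{1+r},\qquad g_i(p)=\frac{p_i^r}{Z(p)},\qquad
\Phi(p)=\sum_i\frac{p_i}{g_i(p)}=\sum_ip_i^{1+r}\sum_ip_i^{1-r},
$$
and
$$
\theta(p)=s\,(\Phi(p)-1).
$$
Since $p\cdot Ap=1=p\cdot g(p)$, a state $p$ is an ME iff
\begin{equation}\label{me}
Ap=g(p).
\end{equation}
The function $\theta$ does not depend on the game, but it controls the spectrum at every ME.

\begin{lem}\label{spec}
At an ME $p$ we have $\mathrm{Re}\,\lambda_i\ge0$ for all $i$, and $\sum_is\lambda_i=\theta(p)$. Hence at most $\theta(p)$ eigenvalues of the linearization have nonnegative real part. If $p$ has at least $k\ge1$ unstable directions, then $\theta(p)>k$.
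\end{lem}

\begin{proof}
Let $d_i=\sqrt{p_i/\nu_i}$ and $\omega_i=\sqrt{p_i\nu_i}$. The matrix $P$ is similar to
\begin{equation}\label{Q}
Q_{ij}=\omega_iP_{ij}/\omega_j=d_ia_{ij}d_j .
\end{equation}
By (\ref{cs}), $Q+Q^T=2dd^T$ is positive semidefinite, so all eigenvalues of $Q$ have nonnegative real part. By (\ref{me}) the trace of $Q$ is $\sum_ip_i/\nu_i=\Phi(p)$. We remove the eigenvalue $1$ and apply Lemma \ref{basic}.II.
\end{proof}

\begin{lem}\label{maxi}
The function $\theta$ attains its maximum in $\Delta$, and $\max\theta-k$ has the same sign as $K-N_k(s)$. If $K=N_k(s)$, the maximum is attained at finitely many points.
\end{lem}

\begin{proof}
We first evaluate $\theta$ on \emph{two--level states}. In such a state $j$ strategies share equally a mass $w$, and the other $K-j$ strategies, each of them less frequent, share equally the mass $1-w$. Put
$$
\ell=\ln\frac{K-j}{j},\qquad y=\ln\frac{w}{1-w},\qquad \kappa=e^{(\ell+y)/s}>1 .
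$$
The two values of $g_i$ have the ratio $\kappa$. Hence $\Phi=(w\kappa+1-w)(w/\kappa+1-w)$, and
\begin{equation}\label{two}
\theta=s\,w(1-w)\frac{(\kappa-1)^2}{\kappa}=s\,\frac{\sinh^2\big((\ell+y)/(2s)\big)}{\cosh^2(y/2)} .
\end{equation}
Thus $\theta-k$ has the sign of $\ell-F_k(y)$, where
$$
F_k(y)=2s\arsinh\big(\sqrt{k/s}\,\cosh(y/2)\big)-y .
$$
The inequality $\ell\ge F_k(y)$ by itself implies the required condition $\ell+y>0$. The derivative
$$
F_k'(y)=\frac{\sqrt{ks}\,\sinh(y/2)}{\sqrt{1+(k/s)\cosh^2(y/2)}}-1
$$
increases strictly from $-s-1$ to $s-1$. It vanishes at the point $y_k>0$ given by
$$
\sinh^2\frac{y_k}2=\frac{s+k}{k(s^2-1)},\qquad\mbox{and then}\qquad \frac ks\cosh^2\frac{y_k}2=\frac{ks+1}{s^2-1}.
$$
So $y_k$ is the only minimizer of $F_k$, and $F_k(y_k)=L_k(s)$. The largest value of $\ell$ is $\ln(K-1)$, attained only for $j=1$. The lemma follows once we know that every maximizer of $\Phi$ on the closed simplex is a two--level state.

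Moving a mass $\varepsilon$ to an unused strategy changes $\Phi$ by $Z\varepsilon^{1-r}+O(\varepsilon)$, so a maximizer lies in $\Delta$. At a maximizer the partial derivative
$$
(1+r)\Big(\sum_lp_l^{1-r}\Big)p_i^r+(1-r)Zp_i^{-r}
$$
is the same for all $i$. With the two sums fixed, this is a strictly convex function of $\ln p_i$, so the $p_i$ take at most two values. The uniform state has $\theta=0$, and by (\ref{two}) it is not a maximizer.
\end{proof}

\begin{lem}\label{mono}
If $K\le N_1(s)$, then for all $p\ne z$ in $\Delta$
$$
D(p,z):=(p-z)\cdot\big(g(p)-g(z)\big)=2-z\cdot g(p)-p\cdot g(z)>0 .
$$
\end{lem}

\begin{proof}
Let $\one\cdot v=0$ and $\|v\|_p^2=\sum_ig_iv_i^2/p_i$. For the Jacobian matrix $g'$ we find
$$
v\cdot g'(p)v=r\|v\|_p^2-(1+r)(g\cdot v)^2 .
$$
Since $g\cdot v=\sum_i(g_i-1/\Phi)v_i$, the Cauchy--Schwarz inequality gives
$$
(g\cdot v)^2\le\|v\|_p^2\sum_i\frac{p_i}{g_i}\Big(g_i-\frac1\Phi\Big)^2=\Big(1-\frac1\Phi\Big)\|v\|_p^2 .
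$$
Therefore
\begin{equation}\label{hess}
v\cdot g'(p)v\ \ge\ \frac{1-\theta(p)}{s\,\Phi(p)}\,\|v\|_p^2 .
\end{equation}
By Lemma \ref{maxi}, $\theta<1$ except at finitely many points. We take $v=p-z$ and integrate (\ref{hess}) along the segment from $z$ to $p$.
\end{proof}

\begin{lem}\label{index}
Every game (\ref{cs}) has finitely many ME. If $\theta<2$ at each of them, then at least one is locally asymptotically stable.
\end{lem}

The proof is in the Appendix, part A.

\begin{proof}[Proof of Theorem \ref{main}]
I. If $p$ and $z$ are ME, then (\ref{me}) gives $D(p,z)=(p-z)\cdot A(p-z)=0$. So $p=z$ by Lemma \ref{mono}. Since $\theta\le1$, stability follows from Lemma \ref{index}.

II. We take two blocks, of sizes $1$ and $m=K-1$, and
\begin{equation}\label{dom}
\bar A=\left[\begin{array}{cc}1&1+b\\1-b&1\end{array}\right],\qquad 0<b<1 .
\end{equation}
The first strategy is strictly dominant. If its frequency is $w$, the ratio of the two mean payoffs is $\kappa=1+b/(1-bw)$. By (\ref{block}), the ME correspond one to one to the solutions $\kappa>1$ of
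\begin{equation}\label{f}
f(\kappa):=\frac1{\kappa-1}+w(\kappa)=\frac1b,\qquad w(\kappa)=\frac{\kappa^s}{\kappa^s+m}.
\end{equation}
From $w'=sw(1-w)/\kappa$ and (\ref{two}) we obtain
$$
f'(\kappa)=\frac{\theta-1}{(\kappa-1)^2},
$$
where $\theta$ is taken at the two--level state with $j=1$ and mass $w(\kappa)$. As $K>N_1(s)$, the state with $y=y_1$ has $\theta>1$. So $f'>0$ somewhere. Moreover $f(1+)=\infty$ and $f(\infty)=1$. Since $s>1$, the difference $f-1=(\kappa-1)^{-1}-m/(\kappa^s+m)$ is positive for large $\kappa$.

It follows that there are $\kappa_1<\kappa_2$ with $\max\{1,f(\kappa_1)\}<f(\kappa_2)$. Indeed, if $f>1$ everywhere, we take them near a point where $f'>0$. Otherwise we take $f(\kappa_1)\le1$ and $\kappa_2$ large. Let $1/b$ be a regular value of $f$ strictly between $\max\{1,f(\kappa_1)\}$ and $f(\kappa_2)$. Then $0<b<1$, and (\ref{f}) has at least three solutions. At the smallest and the largest of them $f'<0$, i.e. $\theta<1$. These two ME are asymptotically stable by Lemma \ref{spec}.
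\end{proof}

\subsection{A game with seven strategies}

Let $s=2$ and $K=7$. The first strategy earns $72$ against each of the other six, they earn $2$ against it, and every other encounter pays $37$ to both players. Up to a factor this is (\ref{dom}) with $b=35/37$. Equation (\ref{f}) becomes
$$
2\kappa^3-37\kappa^2+222\kappa-432=(2\kappa-9)(\kappa-6)(\kappa-8)=0 .
$$
There are three ME, with $p_1=\frac{27}{35},\frac{30}{35},\frac{32}{35}$ and $\theta=\frac{24}{25},\frac{50}{49},\frac{24}{25}$. The outer two are stable and the middle one is a saddle. By Theorem \ref{main}, no game (\ref{cs}) with fewer strategies has two ME at this sensitivity.

\subsection{Concavity of the R\'enyi entropy}

The R\'enyi entropy of order $1+1/s$ is $-s\ln Z$, and its gradient is $-(1+s)g$. Equality holds in (\ref{hess}) for $v_i=p_i-p_i/(\Phi g_i)$. This vector has zero sum, and it is nonzero unless $p$ is uniform. Lemma \ref{maxi} now yields

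\begin{cor}
For $s>1$ the R\'enyi entropy of order $1+1/s$ is concave on the distributions with $K$ outcomes iff $K\le N_1(s)$.
\end{cor}

The loss of concavity for large $K$ goes back to \cite{BR}. The bound $1+\ln4/\ln(K-1)$ on the critical order is attributed to Harremo\"es in \cite{BZ}. The exact value for $K\ge3$ is $1+1/s_K=1+(4+o(1))/\ln^2K$.

\section{Higher Thresholds and Oscillations}

Lemma \ref{spec} shows that each unstable direction uses up more than one unit of $\theta$. For large sensitivities this is the only restriction on the number of strategies.

\begin{tw}\label{high}
Let $s>1$ and $k\ge1$, and consider games (\ref{cs}) with $K$ strategies.

I. If $K\le N_k(s)$, then every ME has fewer than $k$ unstable directions. If $K<N_2(s)$, then every game has a locally asymptotically stable ME.

II. There is $s_*(k)$ such that for all $s\ge s_*(k)$ and all $K>N_k(s)$ some game has an ME with exactly $k$ unstable directions.

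III. There is $s_{**}$ such that for all $s\ge s_{**}$ and all $K>N_2(s)$ some game has a unique ME, which is unstable. This game has a periodic orbit, and almost no trajectory converges.

IV. For every $s>1$ there is a game, with some number of strategies, which has an ME with exactly $k$ unstable directions.
\end{tw}

For example $N_2(2)\approx17.5$. At $s=2$, several equilibria are therefore possible from $7$ strategies on, while a stable one is guaranteed up to $17$ strategies.

\begin{proof}
I. This follows from Lemmas \ref{spec}, \ref{maxi} and \ref{index}.

II. We first choose the state, and then the game. All limits below are for $s\to\infty$ with $k$ fixed, and are uniform in $K>N_k(s)$.

Let $j\ge1$ be the largest integer with $\ell=\ln\frac{K-j}{j}>L_k$. Maximality gives $K-j-1\le(j+1)e^{L_k}$, so $e^\ell\le2e^{L_k}+1$ and $\ell=2\sqrt{ks}+O(1)$. Let $p$ be the two--level state with this $j$ and with $y=y_k$. Then $\theta=\theta(p)>k$. Since $y_k\to0$, we have $w\to\frac12$ and $\kappa\to1$, and (\ref{two}) gives $\theta\to k$.

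The $j$ more frequent strategies form block $0$. We divide the other $K-j\to\infty$ strategies into $k$ blocks whose sizes differ by at most one. Let $x_I$ be the block masses of $p$, and $\bar g_I$ the value of $g_i(p)$ on block $I$. Then
\begin{equation}\label{lim}
x\to x^\infty=\Big(\frac12,\frac1{2k},\dots,\frac1{2k}\Big),\qquad \bar g\to\one,\qquad \frac1s\ln\frac{m_I}{m_0}\to0 .
\end{equation}
By (\ref{me}), $p$ is an ME of any block game with $\bar Ax=\bar g$.

Put $d_I=\sqrt{x_I/\bar g_I}$ and $\omega_I=\sqrt{x_I\bar g_I}$. Then $|\omega|=1$, $d\cdot\omega=1$ and $|d|^2=1+\theta/s$. So there is an orthonormal basis $e_0=\omega,e_1,\dots,e_k$ of $\mathbb R^{k+1}$ in which $d$ has the coordinates
$$
c_0=1,\qquad c_1=\dots=c_k=\sqrt{\theta/(ks)} .
$$
We define
$$
S=\sum_{0\le i<l\le k}c_ic_l\,(e_ie_l^T-e_le_i^T),\qquad Q=dd^T+S,\qquad
\bar a_{IJ}=\frac{Q_{IJ}}{d_Id_J}=1+\frac{S_{IJ}}{d_Id_J}.
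$$
The matrix $S$ is antisymmetric and tends to zero, while the $d_I$ have positive limits. Thus $\bar A$ satisfies (\ref{cs}) for large $s$. In the basis $(e_i)$ the matrix $Q$ is upper triangular, with diagonal entries $c_i^2$. In particular $Q\omega=\omega$, which means $\bar Ax=\bar g$. As in (\ref{Q}), $\bar P$ is similar to $Q$. So $k$ of the numbers $s\lambda_i$ equal $\theta/k>1$, and the others vanish.

III. We use the same state with $k=2$, but let the three blocks dominate each other cyclically. The details are in the Appendix, part B.

IV. For $I,J=0,\dots,k$ let $\bar a_{IJ}=1+b\,\mathrm{sgn}(I-J)$, and let $x_I$ be proportional to $M^I$, where $M>1$. At $b=1$ the matrix $\bar P$ is triangular, with diagonal entries greater than $(M-1)/(M+1)$. We can therefore fix $M$ and $b<1$ so that all eigenvalues of $\bar P$ have real part greater than $1/s$. Consider the map $x\mapsto\big(x_I/(\bar Ax)_I^s\big)_I$ in logarithmic coordinates modulo $\one$. Its derivative $\mathrm{Id}-s\bar P$ is invertible. After an arbitrarily small change of $x$, its value is thus proportional to a vector of positive integers. We take these integers as block sizes and apply (\ref{block}).
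\end{proof}

\section{Global Dynamics}

So far the profile has entered only through $s$. The sensitivity does not, however, decide whether a stable equilibrium attracts all initial states.

\begin{tw}\label{glob}
$ \ $

I. Let $\beta=0$, $s>1$ and $K\le N_1(s)$. Then in every game (\ref{cs}) with $K$ strategies the ME is globally asymptotically stable in $\Delta$.

II. Fix $0<\beta<1$ and $0<b<1$, and consider the Rock--Paper--Scissors game with $\nu_i=1+b(p_{i+2}-p_{i+1})$, indices modulo $3$. For all sufficiently small $\alpha$ the unique, locally stable ME coexists with a periodic orbit.
\end{tw}

By Theorem \ref{main}.II the bound on $K$ in part I is optimal. For large $s$ the profiles $(1/s,0)$ and $((1-\beta)/s,\beta)$ have the same sensitivity, yet in the game of part II the first always converges and the second can cycle.

\begin{proof}
I. Here $\alpha=r=1/s$. For a positive vector $q$ let $\Lambda_i(q)=q_i^s/\sum_jq_j^s$, and let $|q|_a$ be its $\ell^a$ norm. Given $p(0)\in\Delta$, we solve
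$$
\dot q=Ap-q,\qquad \dot z=p-z,\qquad p=\Lambda(q),
$$
with $q_i(0)=p_i(0)^r$ and $z(0)=p(0)$. Since $A$ is positive, $q$ stays in a compact subset of the open positive orthant. Hence $p$ and $z$ stay in a compact subset of $\Delta$. From $q_i=|q|_s\,p_i^r$ we get
$$
\dot p_i=\frac{s}{|q|_s}\,(u_i-up_i).
$$
So $p$ follows (\ref{dyn}) after a change of time whose rate is bounded above and away from zero.

Consider the bounded function
$$
V=\ln|q|_{1+s}+\ln|z|_{1+r}.
$$
Using $p\cdot Ap=1$ and $z\cdot g(z)=1$, we find
$$
\dot V=\frac{1}{p\cdot q}-1+p\cdot g(z)-1 .
$$
The vector $q-Az$ decays as $e^{-t}$, so $z\cdot q=1+O(e^{-t})$. Also $g(p)=q/(p\cdot q)$. Therefore $1/(p\cdot q)=z\cdot g(p)+O(e^{-t})$, and
$$
\dot V=-D(p,z)+O(e^{-t}).
$$
By Lemma \ref{mono}, $D(p,z)$ is nonnegative, hence integrable in time. It is uniformly continuous in time, so it tends to zero. The same lemma and compactness give $p-z\to0$, and then $q-Ap\to0$. Every limit point of $p$ thus satisfies $p=\Lambda(Ap)$, i.e. it is the unique ME. Local stability was shown in Theorem \ref{main}.

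II. For small $\alpha$ we have $s\ge s_3$. By Theorem \ref{main} the centre of the simplex is the only ME, and it is locally stable. Let $\gamma=1-\beta$. As $\alpha\to0$, the field (\ref{dyn}) converges in $C^1$ on compact subsets of $\Delta$ to
\begin{equation}\label{lim0}
\dot p_i=p_i\Big(\nu_i^\gamma-\sum_jp_j\nu_j^\gamma\Big),
\end{equation}
which is smooth on the closed simplex.

We apply to (\ref{lim0}) the usual argument for an attracting heteroclinic cycle, cf. \cite{HofSig}. The product $W=p_1p_2p_3$ satisfies $\dot W=\psi W$, where $\psi=\sum_i(1-3p_i)\nu_i^\gamma$. At the vertices
$$
\psi=(1+b)^\gamma+(1-b)^\gamma-2<0,
$$
because $0<\gamma<1$. The open edges contain no rest points. So a boundary trajectory spends a uniformly bounded time outside any given neighborhood of the vertices. Hence there is $T$ such that $\int_0^T\psi\,dt\le-2$ on all boundary trajectories. Let $C=\max|\psi|$. We choose $\varepsilon>0$ so small that $2e^{CT}\varepsilon<1/27$, and that $\int_0^T\psi\,dt\le-1$ on all trajectories starting from the compact curve $\Gamma=\{W=\varepsilon\}$.

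By continuous dependence, for small $\alpha$ each trajectory of (\ref{dyn}) starting from $\Gamma$ satisfies $W<2e^{CT}\varepsilon$ on $[0,T]$ and $W<\varepsilon$ at time $T$. The same estimate applies whenever it returns to $\Gamma$ afterwards. So $W<2e^{CT}\varepsilon$ for all $t\ge0$. The limit set of such a trajectory lies in $\Delta_\delta$ and misses the centre, where $W=1/27$. By the Poincar\'e--Bendixson theorem it is a periodic orbit.
\end{proof}

\section{Asymmetric and Multi-person Games}

In the other two classes of games treated in \cite{PZ}, a constant sum does not restore uniqueness at high sensitivity.

\subsection{Two populations}

Let the populations have sensitivities $s_1,s_2$ with $s_1s_2>1$. The row player has the payoffs
$$
\left[\begin{array}{cc}1/2&\varepsilon\\1-\varepsilon&h\end{array}\right],\qquad 0<\varepsilon,h<1,
$$
and the column player receives one minus these payoffs. Let $z_1,z_2$ be the odds of the first strategy in the two populations. The ME solve
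$$
z_1=\left(\frac{z_2/2+\varepsilon}{(1-\varepsilon)z_2+h}\right)^{s_1},\qquad
z_2=\left(\frac{z_1/2+\varepsilon}{(1-\varepsilon)z_1+1-h}\right)^{s_2}.
$$
Eliminating $z_2$ gives $z_1=\phi(z_1)$ with $\phi$ bounded. First let $\varepsilon=0$. For fixed $z>0$ we have $\phi(z)\to2^{-s_1}$ as $h\to0$. We fix $h$ so that $\phi(z'')>z''$ at $z''=2^{-s_1-1}$. Near zero $\phi(z)=O(z^{s_1s_2})$, so $\phi(z')<z'$ for some $0<z'<z''$. For small $\varepsilon>0$ both inequalities persist, and $\phi(0)>0$. Hence there are at least three ME.

\subsection{Three players}

Three players choose between two strategies. If all agree, each receives $1$. Otherwise the two who agree receive $1+c$ each and the third receives $1-2c$, where $0<c<\frac12$. In terms of the odds $z$, the ME are the zeros of
$$
U(z)=s\ln\frac{z^2+2(1+c)z+1-2c}{(1-2c)z^2+2(1+c)z+1}-\ln z .
$$
We have $U(0+)=\infty$, $U(\infty)=-\infty$, $U(1)=0$ and $U'(1)=sc-1$. For every $s>2$, any choice $c>1/s$ gives at least three ME.

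\section{Conclusions}

For symmetric two--person constant--sum games with positive payoffs we determined all pairs $(K,s)$ for which the equilibrium is always unique. Multiple equilibria occur only at intermediate sensitivities. At a high sensitivity $s$, bistability needs about $e^{2\sqrt s}$ strategies, the loss of all stable equilibria about $e^{2\sqrt{2s}}$, and $k$ unstable directions about $e^{2\sqrt{ks}}$. None of these effects occurs under the logit rule.

Several questions remain open. The first threshold is exact for all $s>1$, but we proved that the higher ones are exact only for large $s$. We do not know whether, for $\beta=0$ and $N_1(s)<K<N_2(s)$, every trajectory converges to some equilibrium. It would also be interesting to find, for given $K$, all profiles with $\beta>0$ for which convergence is global in every game.

\section{Appendix}

\subsection{Proof of Lemma \ref{index}}

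For a parameter $c>0$ consider the equations
\begin{equation}\label{path}
(Ap)_i=c\,p_i^r+\mu,\qquad i=1,\dots,K,
\end{equation}
with unknowns $p\in\Delta$ and $\mu\in\mathbb R$. The ME are the solutions with $\mu=0$, and for them $c=1/Z(p)$. A vector $(v,\mu')$ in the kernel of the derivative with respect to $(p,\mu)$ satisfies $\one\cdot v=0$ and $(Av)_i=cr\,p_i^{r-1}v_i+\mu'$. Multiplying by $v_i$ and summing gives $\sum_ip_i^{r-1}v_i^2=0$, so the kernel is trivial. Near any ME the solutions of (\ref{path}) therefore form an analytic curve $(p(c),\mu(c))$.

The set of ME is compact by Lemma \ref{basic}.I. Suppose it is infinite. Its non-isolated points then form a nonempty compact set, and we choose one of them at which $1/Z$ is largest. On the curve through this point the analytic function $\mu(c)$ has a non-isolated zero, so it vanishes identically. The whole curve then consists of non-isolated ME, with $1/Z(p(c))=c$. This contradicts maximality. Hence there are finitely many ME.

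Let $X$ be the field (\ref{dyn}). Since $X$ points into $\Delta_\delta$, the indices of the zeros of $-X$ add up to $1$. Choose an ME of positive index. By Lemma \ref{spec} and $\theta<2$, at most one eigenvalue of its linearization has nonnegative real part, and such an eigenvalue must be real. If there is none, the ME is asymptotically stable. A positive eigenvalue would give the index $-1$.

It remains to consider a simple zero eigenvalue. By the reduction principle for centre manifolds, cf. \cite{Kuz}, chapter 5, the flow is locally topologically equivalent to the product of a linear sink and a scalar equation with an isolated rest point. The index is $1$, $0$ or $-1$ according to whether this point attracts from two sides, one side or neither. Positive index therefore implies asymptotic stability. \hfill$\Box$

\subsection{Proof of Theorem \ref{high}.III}

We keep the state $p$, the blocks and the vectors $x,\bar g\in\mathbb R^3$ from the proof of part II, with $k=2$. Using the vector product, we define $\bar A$ by
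$$
\bar Az=(\one\cdot z)\one+(\one\cdot z)\bar g-(\bar g\cdot z)\one+x\times z .
$$
The matrix $\bar A-\one\one^T$ is antisymmetric, and $\bar Ax=\bar g$ because $\bar g\cdot x=1$. By (\ref{lim}), $\bar A$ tends to the matrix $A^\infty$ given by
$$
A^\infty z=(\one\cdot z)\one+x^\infty\times z,\qquad x^\infty=\Big(\frac12,\frac14,\frac14\Big).
$$
Its entries are at least $\frac12$. So for large $s$ the matrix $\bar A$ satisfies (\ref{cs}), and $p$ is an ME.

\emph{Uniqueness.} Suppose that along a sequence $s\to\infty$, with arbitrary $K>N_2(s)$, there are ME with block masses $z\ne x$. We may assume that $z\to z^\infty$. By (\ref{block}), $(\bar Az)_I$ is proportional to $(z_Im_0/m_I)^{1/s}$. By (\ref{lim}) these numbers have upper limit at most $1$, and they tend to $1$ when $z_I^\infty>0$. Thus $(A^\infty z^\infty)_I$ is maximal at every $I$ in the support of $z^\infty$. The maximum equals $z^\infty\cdot A^\infty z^\infty=1$. So the vector $x^\infty\times z^\infty$ has no positive coordinate. Being orthogonal to the positive vector $x^\infty$, it vanishes, and $z^\infty=x^\infty$.

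Both $z$ and $x$ are zeros of the map $G=(G_1,G_2)$, where
$$
G_I(z)=\ln\frac{(\bar Az)_I}{(\bar Az)_0}-\frac1s\ln\frac{z_Im_0}{z_0m_I}.
$$
Near $x^\infty$ these maps converge in $C^1$. The derivative of the limit at $x^\infty$ sends a tangent vector $v$ to the differences $(x^\infty\times v)_I-(x^\infty\times v)_0$. If both differences vanish, then $x^\infty\times v$ is a multiple of $\one$ orthogonal to $x^\infty$, hence zero. Together with $\one\cdot v=0$ this gives $v=0$. So the derivative is invertible, and for large $s$ the map $G$ is injective on a fixed neighborhood of $x^\infty$. This contradicts $z\ne x$.

\emph{Instability.} As in (\ref{Q}), the limit of $\bar P$ is similar to $\omega\omega^T+S$, where $\omega_I=\sqrt{x_I^\infty}$ and $S$ is a nonzero antisymmetric matrix with $S\omega=0$. Its eigenvalues are $1$ and a nonzero imaginary pair. For large $s$ the matrix $\bar P$ therefore has a pair of non-real eigenvalues $\lambda,\bar\lambda$. By Lemma \ref{spec}, $\mathrm{Re}\,s\lambda=\theta/2>1$.

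In the invariant triangle of states uniform on blocks, the only interior rest point is thus an unstable focus. Lemma \ref{basic}.I and the Poincar\'e--Bendixson theorem give a periodic orbit in this triangle. In $\Delta$ the ME is hyperbolic, and its stable manifold has codimension two. A convergent trajectory must converge to this ME, so the convergent trajectories fill a set of measure zero. \hfill$\Box$

\end{document}
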